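# Terminating Single-Head TGDs Capture the Computable Homomorphism-Preserving Mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

The restricted chase is used to materialize universal models, and much work has gone into recognizing the sets of tuple-generating dependencies (TGDs) for which it terminates on every database. We determine what such sets can materialize. Consider a mapping from non-empty databases over a source schema to finite instances over a disjoint target schema, built from the input constants and nulls. We show that, up to homomorphic equivalence, it is realized by a terminating set of single-head TGDs if and only if it is computable and preserves homomorphisms. Termination holds on every database, auxiliary predicates included, and for every order of rule applications, fair or not.

The same construction shows that the restricted chase can replace the core chase. Every set of constant-free multi-head TGDs that has a finite universal model for each database can be effectively rewritten into a terminating set of single-head TGDs. The new set reads the database from a copy of the schema and outputs a finite universal model of the original set.

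## 1 Introduction

The *chase* repairs a database with respect to a set of tuple-generating dependencies (TGDs) by adding atoms, using fresh nulls as witnesses for existential variables. When it stops, it delivers a finite *universal model*, that is, a model that maps homomorphically to all other models. Such a model is what data exchange materializes [5], and it answers all conjunctive queries at once [4].

**Three Versions of the Chase.** The *Skolem* chase creates a witness whether or not one already exists. The *restricted* chase creates a witness only when none exists, so its behavior depends on the order of rule applications. The *core* chase also removes redundant parts of the whole instance, and it terminates exactly when a finite universal model exists [4]. Each version terminates on strictly more sets of TGDs than the previous one [8]. For example, the set

$$P(x,y)\to\exists z\,P(y,z)\qquad\qquad P(x,y),P(y,z)\to P(y,x)$$

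has a finite universal model for every database [3]. Yet every restricted chase derivation of $\{P(a,b)\}$ is infinite.

### 1.1 The Price of Termination

Gogacz, Marcinkowski and Pieris [7] study the sets of single-head TGDs for which every fair restricted chase derivation of every database is finite. They show that this property is decidable for guarded and for sticky sets. They also prove the *Fairness Theorem*: with single heads, the property rules out unfair infinite derivations as well. Their setting is therefore very demanding, since it asks for one head atom, all databases and all orders. We ask what can be materialized in it.

For the Skolem chase, all-instances termination confines us to polynomial time [10]. Zhang, Zhang and You [13] capture the polynomial-time mappings by weakly acyclic rules, given an order and negated input atoms.

For the restricted chase, the known results concern Boolean queries. Without any termination requirement, TGDs express the recursively enumerable homomorphism-closed queries [12]. Krötzsch, Marx and Rudolph [9] showed that terminating sets reach non-elementary queries. The strongest result, and the closest to ours, is due to Bourgaux, Carral, Krötzsch, Rudolph and Thomazo [1]: every decidable homomorphism-closed Boolean query is expressed by a set of *multi-head* TGDs whose *fair* derivations are all finite.

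That theorem leaves two gaps. First, it does not cover the setting of [7], and the usual reductions to single heads destroy restricted chase termination [3]. Second, it provides a separate rule set for each query, with one bit of output. It does not say which universal models the restricted chase can build.

### 1.2 Research Challenges

**Stopping Without Fairness.** The construction of [1] uses the *emergency brake* of [9]. Some rules detect that a simulation has gone wrong, and fairness guarantees that they are eventually applied. Brakes are powerful enough to make multi-head termination $\Pi^1_1$-complete [2]. By the Fairness Theorem, a single-head set cannot rely on them. Instead, an atom that stops a trigger must be derived on the way to that trigger. This has to work even when the database contains arbitrary, possibly cyclic, facts over the auxiliary predicates.

**Outputs That Contain Nulls.** TGDs cannot test inequality. Whatever they build over many distinct constants, they also build when those constants coincide. A finite chase result must therefore contain collapsed images of arbitrarily large computations. If output nulls were simply attached to the steps of a computation, they would collapse too, and the output would be unsound. We need nulls that keep a correct meaning under every identification of constants.

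### 1.3 Summary of Contributions

Our main result (Theorem 3.5) concerns mappings between disjoint schemas, taken up to homomorphic equivalence. Terminating sets of single-head TGDs realize exactly those that are computable and preserve homomorphisms. Both conditions are necessary for every version of the chase. Thus multiple heads, fairness, a chosen strategy and core computation add no further mappings.

Theorem 3.6 strengthens this for sets of TGDs with a finite universal model for every database. Once the input is supplied in a copy of the schema, the restricted chase of a rewritten single-head set outputs an actual universal model. Both theorems are about expressive power, and we make no claim of efficiency.

In Section 4, we give two terminating sets of TGDs, which generate finite sets and a workspace of any computable size. In Section 5, we prove the *Query Theorem*, which removes multiple heads and fairness from the result of [1]. In Section 6, we prove the *Product Theorem*, which passes from queries to instances with nulls and yields the two main results.

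Several ingredients come from earlier work. Our rules for sets are a single-head version of rules in [1], which go back to [9]. Branching universally over sets of assumptions, so that inconsistent branches are harmless, is the strategy of [1]. Running a counter machine over the ancestors of a null, to decide whether it gets a successor, follows [6]. An element satisfying all atoms is familiar from the critical instance of [10]. The new ingredients are the workspace generator, the game that uses it, and the representation of output nulls.

## 2 Preliminaries

**Instances and Homomorphisms.** The *constants* are the positive integers, and $[n]=\{1,\dots,n\}$. Any other object may serve as a *null*. A *schema* is a finite set of predicates of positive arity. An *instance* is a set of atoms over constants and nulls, and a *database* is a finite instance without nulls. We write $\mathrm{dom}(I)$ for the terms of $I$, $I|X$ for its atoms with all terms in $X$, and $I[\mathbf S]$ for its atoms over the schema $\mathbf S$.

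A *homomorphism* from $I$ to $J$ is a function on $\mathrm{dom}(I)$ that sends the atoms of $I$ to atoms of $J$. **It may move constants.** We write $I\equiv J$ if there are homomorphisms in both directions that fix the constants.

**Tuple-Generating Dependencies.** A *multi-head TGD* is a constant-free sentence $\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, with universal quantifiers omitted. The *body* $\phi$ and the *head* $\psi$ are non-empty conjunctions of atoms. By *TGD* we mean one whose head is a single atom. All sets of dependencies are finite. A *model* of $D$ and $\Sigma$ is an instance that contains $D$ and satisfies $\Sigma$. It is *universal* if it maps to every such model by a homomorphism that fixes the constants.

**Counter Machines.** A counter machine has finitely many counters and states, including $\mathit{start}$ and $\mathit{halt}$. Every state other than $\mathit{halt}$ carries one instruction, of one of two forms:

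- increment counter $i$ and go to $\beta$;
- if counter $i$ is positive, decrement it and go to $\beta$, and otherwise go to $\gamma$.

On input $n$, the first counter starts at $n$ and the others at $0$. We write $\mathrm{sp}(n)$ for the supremum of the counter values in this run. Every algorithm on numbers can be effectively implemented by such a machine [11].

## 3 The Chase Procedure

### 3.1 Terminating Sets of TGDs

A *trigger* on $I$ consists of a TGD and a homomorphism from its body to $I$. It is *active* if this homomorphism cannot be extended to map the head into $I$. Applying it adds the head, with fresh nulls for the existential variables. A *(restricted chase) derivation* is a sequence of applications of active triggers that either is infinite or ends in an instance with no active trigger. That instance is a *result*. We also chase finite instances with nulls, treating their terms as constants.

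**Definition 3.1.** A set of TGDs is *terminating* if no database has an infinite derivation with respect to it.

The Fairness Theorem [7] states that a database with an infinite derivation with respect to single-head TGDs also has a fair one, in which no trigger stays active forever. So the terminating sets are exactly the single-head members of the class $\mathbb{CT}^{\mathsf{res}}_{\forall\forall}$ of [7].

**Fact 3.2.** *Let $U$ be a result, or a universal model, for a database $D$ and a set $\Sigma$ of multi-head TGDs. Every homomorphism from $D$ to an instance satisfying $\Sigma$ extends to $U$.*

This is standard [4, 5]. Since $\Sigma$ has no constants, the homomorphism extends along each step of a derivation. A universal model is first mapped to the limit of a fair derivation.

We build terminating sets in layers.

**Lemma 3.3.** *Let $\mathcal T_1$ and $\mathcal T_2$ be terminating, and assume that no head predicate of $\mathcal T_2$ occurs in $\mathcal T_1$. Then $\mathcal T_1\cup\mathcal T_2$ is terminating. Each of its results is obtained by taking a result for $\mathcal T_1$ and then a result for $\mathcal T_2$.*

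*Proof.* Steps of $\mathcal T_2$ neither create nor deactivate triggers of $\mathcal T_1$. So the $\mathcal T_1$-steps of a derivation can be executed on their own, and there are finitely many of them. They produce no head predicate of $\mathcal T_2$, so they deactivate no trigger of $\mathcal T_2$. We may therefore move them to the front. What remains is a derivation of a finite instance with respect to $\mathcal T_2$. ∎

Sets without existential variables are terminating. So is a single TGD whose head predicate does not occur in its body.

### 3.2 Mappings

Fix disjoint schemas $\mathbf S$ and $\mathbf O$.

**Definition 3.4.** A *mapping* $\Phi$ assigns to each non-empty $\mathbf S$-database $D$ a finite $\mathbf O$-instance $\Phi(D)$ whose constants lie in $\mathrm{dom}(D)$. We put $\Phi(\emptyset)=\emptyset$.

- $\Phi$ *preserves homomorphisms* if, for every homomorphism $h:D\to D'$, some homomorphism $\Phi(D)\to\Phi(D')$ agrees with $h$ on the constants of $\Phi(D)$.
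- $\Phi$ and $\Phi'$ are *equivalent* if $\Phi(D)\equiv\Phi'(D)$ for all $D$.
- A terminating set *realizes* $\Phi$ if $J[\mathbf O]\equiv\Phi(D)$ for every $\mathbf S$-database $D$ and every result $J$ of $D$.

**Theorem 3.5.** *A mapping is realized by a terminating set of single-head TGDs if and only if it preserves homomorphisms and is equivalent to a computable mapping.*

The "only if" direction is immediate. Running the chase computes an equivalent mapping, and Fact 3.2 gives preservation of homomorphisms.

For the second theorem, let $\mathbf S$ be a disjoint copy of $\mathbf O$, and let $\hat D$ be the $\mathbf O$-copy of an $\mathbf S$-database $D$.

**Theorem 3.6.** *From a set $\Sigma$ of multi-head TGDs over $\mathbf O$, one can compute a set $\Sigma^*$ of single-head TGDs such that the following are equivalent:*

1. *Every $\mathbf O$-database has a finite universal model with $\Sigma$.*
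2. *$\Sigma^*$ is terminating.*

*In that case, for every $\mathbf S$-database $D$ and every result $J$ of $D$ with respect to $\Sigma^*$, the instance $J[\mathbf O]$ is a finite universal model of $\hat D$ and $\Sigma$.*

The rest of the paper proves these two theorems.

## 4 Chase Termination & Generators

We define two sets of TGDs and establish three things about each: it is terminating, all its models contain certain terms, and it has a simple *standard model*. The last two are routine and are verified in the appendix.

### 4.1 Generating Sets

Let $\mathit{Item}$ be a predicate, and call its tuples *items*. The set $\mathsf{Set}[\mathit{Item}]$ consists of:

$$\begin{array}{ll}
\text{(S0)} & \mathit{Item}(\bar x)\to\exists s\,\mathit{Nil}(s)\\
\text{(S1)} & \mathit{Nil}(s)\to \mathit{Walk}(s,s)\qquad \mathit{Add}(s,\bar x,t)\to \mathit{Walk}(t,t)\\
\text{(S2)} & \mathit{Walk}(s,u),\mathit{Add}(v,\bar x,u)\to \mathit{Add}(s,\bar x,s)\\
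\text{(S3)} & \mathit{Walk}(s,u),\mathit{Add}(v,\bar x,u),\mathit{Add}(s,\bar x,s)\to \mathit{Walk}(s,v)\\
\text{(S4)} & \mathit{Walk}(s,u),\mathit{Nil}(u),\mathit{Item}(\bar x)\to\exists t\,\mathit{Add}(s,\bar x,t)
\end{array}$$

**Lemma 4.1.** *$\mathsf{Set}[\mathit{Item}]$ is terminating.*

*Proof.* By Lemma 3.3 we may drop (S0). Consider a derivation of an arbitrary database. Each null $t$ is created with a *birth atom* $\mathit{Add}(s,\bar x,t)$. We call $s$ its *parent* and $\bar x$ its *label*. A term has at most one child per label, and the finite set of items never changes. So the terms form a finitely branching forest whose roots are the constants. An infinite derivation creates infinitely many nulls, and so it has an infinite branch. It thus suffices to show that no label repeats on a branch.

Let $t_0,\dots,t_m=s$ be a path from a root, with $m\geq 1$ and labels $\bar x_1,\dots,\bar x_m$. Call $i$ *stopped* once $\mathit{Add}(s,\bar x_i,s)$ is present. We claim that the following invariant holds.

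> If $\mathit{Walk}(s,t_j)$ is present for some $j\in[m]$, then all $i>j$ are stopped. If $\mathit{Walk}(s,u)$ is present for some $u\notin\{t_1,\dots,t_m\}$, then all $i$ are stopped.

Only (S3) needs checking, and only when its body contains $\mathit{Walk}(s,t_j)$ with $j\in[m]$. The atom $\mathit{Add}(v,\bar x,t_j)$ is then of one of two kinds. If it comes from (S2), then $v=t_j$ and nothing new is derived. If it is the birth atom of $t_j$, then $v=t_{j-1}$, and the third body atom says that $j$ is stopped.

To give $s$ a child, (S4) needs $\mathit{Walk}(s,u)$ and $\mathit{Nil}(u)$, so $u$ is a constant. All $i$ are then stopped, and the triggers with labels $\bar x_1,\dots,\bar x_m$ are not active. ∎

In an instance, a term $s$ *spells* $\bar x_1\cdots\bar x_m$ if there are terms $s_0,\dots,s_m=s$ with $\mathit{Nil}(s_0)$ and $\mathit{Add}(s_{i-1},\bar x_i,s_i)$ for all $i$.

**Lemma 4.2.** *Let $J$ satisfy $\mathsf{Set}[\mathit{Item}]$, and let $s$ spell $\bar x_1\cdots\bar x_m$ in $J$. Then $J$ contains $\mathit{Walk}(s,s)$, all the atoms $\mathit{Add}(s,\bar x_i,s)$, and an atom $\mathit{Add}(s,\bar x,t)$ for every item $\bar x$.*

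**The Standard Model.** Given a set of items, take their finite sets as new elements. Let $\mathit{Nil}$ hold of $\emptyset$, let $\mathit{Add}$ consist of the atoms $\mathit{Add}(s,\bar x,s\cup\{\bar x\})$, and let $\mathit{Walk}(s,u)$ hold iff $u\subseteq s$. Note that $\mathit{Add}(s,\bar x,s)$ then means $\bar x\in s$.

### 4.2 Generating Workspace

We next generate words whose letters are the elements of a unary predicate $\mathit{Dom}$ and a separator $\#$. The separators divide a word into possibly empty *rounds*. We write $n(\omega)$ for the length of the last round of $\omega$.

Let $M$ be a counter machine. Within a round, a repeated letter leads to a sink. A new round may start only if $M$, on input $n(\omega)$, has a counter that reaches $|\omega|$. The input of $M$ is thus measured afresh in every round, so no fact of the database is trusted for long.

The set $\mathsf{Word}[M]$ consists of the TGDs below. The predicate $\mathit{Put}$ appends a letter, $\mathit{Tick}$ appends $\#$, and $\mathit{Par}$ leads to the parent. The atom $C_\alpha(s,\bar p)$ describes a configuration in state $\alpha$. The value of counter $i$ is the distance from $s$ to its ancestor $p_i$.

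$$\begin{array}{ll}
\text{(W0)} & \mathit{Dom}(x)\to\exists s\,\mathit{Root}(s)\qquad \mathit{Dom}(x)\to\exists z\,\mathit{Sink}(z)\\
\text{(W1)} & \mathit{Root}(s)\to \mathit{Begin}(s)\qquad \mathit{Tick}(s,t)\to \mathit{Begin}(t)\\
& \mathit{Begin}(s)\to \mathit{Scan}(s,s)\qquad \mathit{Put}(s,x,t)\to \mathit{Scan}(t,t)\\
\text{(W2)} & \mathit{Put}(s,x,t)\to \mathit{Par}(t,s)\qquad \mathit{Tick}(s,t)\to \mathit{Par}(t,s)\\
\text{(W3)} & \mathit{Scan}(s,u),\mathit{Put}(v,x,u),\mathit{Sink}(z)\to \mathit{Put}(s,x,z)\\
\text{(W4)} & \mathit{Scan}(s,u),\mathit{Put}(v,x,u),\mathit{Put}(s,x,z)\to \mathit{Scan}(s,v)\\
\text{(W5)} & \mathit{Scan}(s,u),\mathit{Begin}(u),\mathit{Dom}(x)\to\exists t\,\mathit{Put}(s,x,t)\\
\text{(W6)} & \mathit{Scan}(s,u),\mathit{Begin}(u)\to C_{\mathit{start}}(s,u,s,\dots,s)\\
\text{(W7)} & \mathit{Scan}(s,u)\to \mathit{Near}(s,u)\qquad C_\alpha(s,\bar p)\to \mathit{Near}(s,p_i)\ \text{ for all }\alpha,i\\
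\text{(W8)} & \mathit{Near}(s,u),\mathit{Root}(u)\to\exists t\,\mathit{Tick}(s,t)
\end{array}$$

It also contains the *instruction rules*, where $\bar p[i/p]$ is $\bar p$ with its $i$-th entry replaced by $p$. An increment in state $\alpha$ gives

$$C_\alpha(s,\bar p),\mathit{Par}(p_i,p)\to C_\beta(s,\bar p[i/p]),$$

and a conditional decrement gives

$$C_\alpha(s,\bar p),\mathit{Near}(s,p),\mathit{Par}(p,p_i)\to C_\beta(s,\bar p[i/p])\qquad C_\alpha(s,\bar p[i/s])\to C_\gamma(s,\bar p[i/s]).$$

**Lemma 4.3.** *If $M$ halts on every input, then $\mathsf{Word}[M]$ is terminating.*

*Proof.* By Lemma 3.3 we may drop (W0). In a derivation of an arbitrary database, $\mathit{Dom}$, $\mathit{Root}$ and $\mathit{Sink}$ then hold only of constants. Let $N$ be the size of $\mathit{Dom}$.

Each null is born by $\mathit{Put}$ or by $\mathit{Tick}$. The other $\mathit{Put}$-atoms that are derived come from (W3) and end in a constant. Hence:

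> (†) The birth atom of a null $t$ is the only $\mathit{Put}$- or $\mathit{Tick}$-atom that ends in $t$. Consequently, $\mathit{Par}(t,p)$ can hold only for the parent $p$ of $t$, and $\mathit{Begin}(t)$ only if $t$ was born by $\mathit{Tick}$.

A term has at most $N+1$ children. So it suffices to exclude an infinite branch $t_0,t_1,\dots$, where $t_0$ is a constant.

*Step 1: Rounds have length at most $N$.* Let $u_1,\dots,u_m=s$ be consecutive nulls on the branch, born by $\mathit{Put}$ with letters $x_1,\dots,x_m$. Call $i$ *stopped* once some atom $\mathit{Put}(s,x_i,z)$ is present. We use the following invariant. If $\mathit{Scan}(s,u_j)$ is present, all $i>j$ are stopped. If $\mathit{Scan}(s,u)$ is present for any other term $u$, all $i$ are stopped. It holds because, by (†), an application of (W4) to $\mathit{Scan}(s,u_j)$ moves to the parent of $u_j$ and requires that $j$ is stopped.

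Rule (W5) needs $\mathit{Scan}(s,u)$ and $\mathit{Begin}(u)$. By (†), $u$ is none of the $u_j$. So a $\mathit{Put}$-child of $s$ has a letter different from $x_1,\dots,x_m$. It follows that at most $N$ consecutive nulls are born by $\mathit{Put}$, and infinitely many are born by $\mathit{Tick}$.

*Step 2: A deep null has no $\mathit{Tick}$-child.* Let $H=\max_{n\le N}\mathrm{sp}(n)$. Choose $d>H$ such that $t_{d+1}$ and some earlier null of the branch are born by $\mathit{Tick}$. Put $s=t_d$ and $r_i=t_{d-i}$, so that $r_0,\dots,r_H$ are distinct nulls. Let $n$ be least such that $r_n$ is born by $\mathit{Tick}$. Then $n\le N$ by Step 1.

We claim that, throughout the derivation:

1. $\mathit{Scan}(s,u)$ implies $u\in\{r_0,\dots,r_n\}$.
2. Every atom $C_\alpha(s,\bar p)$ has $\bar p=(r_{c_1},r_{c_2},\dots)$ for a configuration $(\alpha,\bar c)$ in the run of $M$ on $n$.
3. $\mathit{Near}(s,u)$ implies $u\in\{r_0,\dots,r_H\}$.

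The database has no such atoms, since $s$ is a null. By (†), rule (W4) moves from $r_i$ to $r_{i+1}$ and cannot leave $r_n$. Rule (W6) applies only with $u=r_n$, and gives the initial configuration. Rule (W7) preserves (3), since $n\le\mathrm{sp}(n)\le H$.

For the instruction rules, an increment replaces $r_c$ by $r_{c+1}$, again by (†). A decrement of $r_c$ uses $\mathit{Near}(s,p)$ and $\mathit{Par}(p,r_c)$, which by (3) and (†) force $c>0$ and $p=r_{c-1}$. A zero test applies only if $r_c=s$, that is, if $c=0$. This proves the claim.

Creating $t_{d+1}$ by (W8) requires $\mathit{Near}(s,u)$ for a constant $u$. This contradicts (3). ∎

In an instance, $s$ *spells* a word $\omega$ if some path of $\mathit{Put}$- and $\mathit{Tick}$-atoms with labels $\omega$ leads from a $\mathit{Root}$-term to $s$. Having fixed the path, we write $s{\uparrow}i$ for the term $i$ steps before its end. The next lemma and the standard model do not assume that $M$ halts.

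**Lemma 4.4.** *Let $J$ satisfy $\mathsf{Word}[M]$, with $\mathit{Dom}$ non-empty. Let $s$ spell $\omega$ in $J$, and let $n=n(\omega)$.*

1. *$J$ contains $\mathit{Scan}(s,s)$, and an atom $\mathit{Put}(s,x,t)$ for every $x$ in $\mathit{Dom}$.*
2. *If $\mathrm{sp}(n)\ge|\omega|$, then $J$ contains an atom $\mathit{Tick}(s,t)$.*
3. *If $\mathrm{sp}(n)\le|\omega|$, then $J$ contains $C_\alpha(s,s{\uparrow}c_1,s{\uparrow}c_2,\dots)$ for every configuration $(\alpha,\bar c)$ in the run of $M$ on $n$.*

**The Standard Model.** Given a set $A$ interpreting $\mathit{Dom}$, the new elements are $\bot$ and the words over $A\cup\{\#\}$ in which no round repeats a letter. For a word $s$, let $s{\uparrow}i$ be $s$ without its last $i$ letters.

- $\mathit{Root}$ holds of the empty word, and $\mathit{Sink}$ of $\bot$. $\mathit{Begin}$ holds of these two and of the words ending in $\#$.
- $\mathit{Put}$ and $\mathit{Tick}$ are the graphs of the functions that append a letter and $\#$. Their value is $\bot$ if the argument is $\bot$ or if a letter would repeat within a round. $\mathit{Par}$ contains just what (W2) requires.
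- For a word $s$, we have $\mathit{Scan}(s,s{\uparrow}i)$ for $i\le n(s)$, and $\mathit{Near}(s,s{\uparrow}i)$ for $i\le|s|$. We have $C_\alpha(s,s{\uparrow}c_1,s{\uparrow}c_2,\dots)$ for the configurations in the run on $n(s)$ with all $c_i\le|s|$.
- All $\mathit{Scan}$-, $\mathit{Near}$- and $C_\alpha$-atoms over the new elements with first argument $\bot$ hold.

When we combine several standard models, their new elements are kept disjoint.

## 5 The Query Theorem

For $k\ge1$, a *$k$-ary query* $q$ assigns to each $\mathbf S$-database $D$ a set $q(D)\subseteq\mathrm{dom}(D)^k$. It *preserves homomorphisms* if $h(q(D))\subseteq q(D')$ for every homomorphism $h:D\to D'$. On non-empty databases, a Boolean query is a unary query that returns $\mathrm{dom}(D)$ or $\emptyset$.

**Theorem 5.1 (Query).** *Let $q$ be a computable query that preserves homomorphisms. From a program for $q$, one can compute a terminating set of TGDs, with no head predicate in $\mathbf S$, such that in every result of every $\mathbf S$-database $D$ the predicate $\mathit{Ans}$ holds exactly of $q(D)$.*

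Simply running a machine on the workspace would be unsound, because every configuration holds at $\bot$. We therefore let an opponent build the workspace.

Prover picks a set $X$ of constants and offers its elements one at a time. Refuter appends or skips each of them. Such rounds are repeated until the word is long enough to run the machine on the length of the last round. Refuter must then color $X$ so as to exhibit a homomorphism into a small database where the query fails. Prover wins at $\bot$. This is harmless, since Refuter can always skip a repeated element.

### 5.1 The Construction

**Colors.** Fix a computable bijection between the numbers $0,1,2,\dots$ and the triples $(E,\bar b,e)$, where $E$ is an $\mathbf S$-database, $\bar b$ is a $k$-tuple of constants, and $e$ is a constant. Write $\langle E,\bar b,e\rangle$ for the number of a triple. Let $m(n)$ be the largest number of a triple whose constants all lie in $[n+k]$.

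Let $R\in\mathbf S$ have arity $r$. A tuple $(c_1,\dots,c_r,d_1,\dots,d_k)$ of numbers is *$R$-consistent* if there are $E$, $\bar b\notin q(E)$ and $R(e_1,\dots,e_r)\in E$ such that

$$c_j=\langle E,\bar b,e_j\rangle\ \text{ for all }j,\qquad d_i=\langle E,\bar b,b_i\rangle\ \text{ for all }i.$$

Otherwise it is an *$R$-conflict*. This is decidable.

**The Machine.** On input $n$, the machine $M$ goes through all $R\in\mathbf S$ and all $R$-conflicts with entries at most $m(n)$. For each, it enters a state named $R$ with the conflict in its first $r+k$ counters. It enters that state at no other time. It finally halts with $m(n)$ in its first counter.

**The TGDs.** The layers are, in this order:

1. $R(\bar x)\to \mathit{Dom}(x_i)$, for all $R\in\mathbf S$ and all $i$.
2. $\mathsf{Set}[\mathit{Dom}]$ and $\mathsf{Word}[M]$.
3. $\mathit{Dom}(x),\mathit{Scan}(p,p)\to \mathit{Item}'(x,p)$.
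4. $\mathsf{Set}[\mathit{Item}']$, with primed predicates. Its sets are partial colorings.
5. The rules below, which derive Prover's winning positions. There is one rule (G1) for each $R\in\mathbf S$, and $\bar p$ fills the remaining counter positions with fresh variables.

$$\begin{array}{ll}
\text{(G1)} & R(\bar x),\ \bigwedge_j \mathit{Add}'(w,x_j,c_j,w),\ \bigwedge_i \mathit{Add}'(w,a_i,d_i,w),\\
&\qquad C_R(s,\bar c,\bar d,\bar p),\ \mathit{Walk}(X,X)\to \mathit{Col}(\bar a,X,s,w)\\
\text{(G2)} & \mathit{Add}'(w,x,s,w'),\mathit{Col}(\bar a,X,s,w')\to \mathit{All}(\bar a,X,s,w,x,s)\\
\text{(G3)} & \mathit{All}(\bar a,X,s,w,x,u),\mathit{Par}(u,u'),\mathit{Add}'(w,x,u',w'),\\
&\qquad \mathit{Col}(\bar a,X,s,w')\to \mathit{All}(\bar a,X,s,w,x,u')\\
\text{(G4)} & \mathit{All}(\bar a,X,s,w,x,u),\mathit{Add}(X,x,X),C_{\mathit{halt}}(s,u,\bar p)\to \mathit{Col}(\bar a,X,s,w)\\
\text{(G5)} & \mathit{Col}(\bar a,X,s,w),\mathit{Nil}'(w),C_{\mathit{halt}}(s,\bar p),\mathit{Nil}(Y)\to \mathit{Win}(\bar a,X,Y,s)\\
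\text{(G6)} & \mathit{Tick}(s,t),\mathit{Win}(\bar a,X,X,t),\mathit{Nil}(Y)\to \mathit{Win}(\bar a,X,Y,s)\\
\text{(G7)} & \mathit{Add}(Y,x,Y'),\mathit{Put}(s,x,t),\mathit{Win}(\bar a,X,Y,s),\mathit{Win}(\bar a,X,Y,t)\to \mathit{Win}(\bar a,X,Y',s)\\
\text{(G8)} & \mathit{Root}(s),\mathit{Win}(\bar a,X,X,s),\ \bigwedge_i\mathit{Dom}(a_i)\to \mathit{Ans}(\bar a)
\end{array}$$

In $\mathit{Win}$, the set $Y$ holds the elements still to be offered in the current round. $\mathit{Col}$ says that Prover wins from the coloring $w$. $\mathit{All}$ says that she wins whichever color up to $u$ is given to $x$.

This set is terminating by Lemmas 3.3, 4.1 and 4.3. Fix an $\mathbf S$-database $D$ and a result $J$.

### 5.2 Completeness

**Lemma 5.2.** *If $\bar a\in q(D)$, then $\mathit{Ans}(\bar a)\in J$.*

*Proof.* Let $x_1,\dots,x_N$ enumerate $\mathrm{dom}(D)$. By (S0) and Lemma 4.2, there are terms $X_0,\dots,X_N=X$ with $\mathit{Nil}(X_0)$, $\mathit{Add}(X_{j-1},x_j,X_j)$, $\mathit{Add}(X,x_j,X)$ and $\mathit{Walk}(X,X)$.

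*The coloring phase.* Let $s$ spell $\omega$, let $n=n(\omega)$, and assume $\mathrm{sp}(n)\le|\omega|$. In particular $m(n)\le|\omega|$. We claim that $\mathit{Col}(\bar a,X,s,w)\in J$ whenever $w$ spells

$$(x_1,s{\uparrow}c_1)\cdots(x_j,s{\uparrow}c_j)\qquad\text{with all }c_i\le m(n).$$

We use downward induction on $j$.

Let $j=N$, so that every constant of $D$ has a color. Suppose that, for every fact $R(\bar x)\in D$, the colors of $\bar x$ and $\bar a$ form an $R$-consistent tuple. The pair $(E,\bar b)$ is the same for all facts, since the color of $a_1$ determines it. The third components of the colors then define a homomorphism $D\to E$ that sends $\bar a$ to $\bar b$. This gives $\bar b\in q(E)$, a contradiction. So some fact yields a conflict, and (G1) applies by Lemmas 4.2 and 4.4(3).

Let $j<N$. For each $c\le m(n)$, the pair $(x_{j+1},s{\uparrow}c)$ is an item by Lemma 4.4(1). So $w$ has a successor for it, to which the induction hypothesis applies. Rules (G2) and (G3) give $\mathit{All}(\bar a,X,s,w,x_{j+1},s{\uparrow}m(n))$, and (G4) gives the claim.

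*The rounds.* Let $H=\max_{n\le N}\mathrm{sp}(n)$. We claim that $\mathit{Win}(\bar a,X,X_j,s)\in J$ whenever $s$ spells a word $\omega$ with $n(\omega)\le N-j$. Let $\ell$ be the number of separators in $\omega$. We use lexicographic induction on $(\max(0,H-\ell),\,j)$.

- If $j>0$, take $t$ with $\mathit{Put}(s,x_j,t)$. The hypothesis for $j-1$ applies to both $s$ and $t$, and (G7) applies.
- If $j=0$ and $\mathrm{sp}(n(\omega))\le|\omega|$, use the first claim with the empty coloring, and then (G5).
- Otherwise $j=0$ and $\ell\le|\omega|<\mathrm{sp}(n(\omega))\le H$. Lemma 4.4(2) gives $\mathit{Tick}(s,t)$. The hypothesis applies to $\omega\#$ with $j=N$, and (G6) applies.

Taking the empty word and $j=N$, rule (G8) gives $\mathit{Ans}(\bar a)$. ∎

### 5.3 Soundness

**Lemma 5.3.** *If $\mathit{Ans}(\bar a)\in J$, then $\bar a\in q(D)$.*

*Proof.* In $J$, the predicate $\mathit{Dom}$ holds only of constants of $D$, and hence so does $\mathit{Ans}$. By Fact 3.2, it suffices to give a model containing $D$ in which $\mathit{Ans}$ is $q(D)$. For layers 1–4, take $D$ with the standard models over $\mathrm{dom}(D)$. It remains to interpret $\mathit{Col}$, $\mathit{All}$ and $\mathit{Win}$.

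For each $\bar a\in\mathrm{dom}(D)^k\setminus q(D)$ and each $X\subseteq\mathrm{dom}(D)$, fix an injection $\iota$ from $X\cup\{a_1,\dots,a_k\}$ to $[\,|X|+k\,]$. Let $E=\iota(D|X)$. Then $\iota(\bar a)\notin q(E)$, because $\iota^{-1}$ is a homomorphism from $E$ to $D$. For $x\in X$, put

$$c(x)=\langle E,\iota(\bar a),\iota(x)\rangle\ \le\ m(|X|).$$

For such $\bar a$ and $X$, call $(\bar a,X,s,w)$ *honest* if $s$ is a word with $n(s)\ge|X|$ and $|s|\ge m(n(s))$, and $w\subseteq\{(x,s{\uparrow}c(x)):x\in X\}$. We make every $\mathit{Col}$-, $\mathit{All}$- and $\mathit{Win}$-atom true, except for the following:

- $\mathit{Col}(\bar a,X,s,w)$, where $(\bar a,X,s,w)$ is honest.
- $\mathit{All}(\bar a,X,s,w,x,u)$, where $(\bar a,X,s,w)$ is honest, $x\in X$, and $u\notin\{s{\uparrow}i:i<c(x)\}$.
- $\mathit{Win}(\bar a,X,Y,s)$, where $\bar a$ and $X$ are as above, $Y\subseteq\mathrm{dom}(D)$, $s$ is a word, and every element of $X$ lies in $Y$ or in the last round of $s$.

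For each rule, we assume that its body is true and its head is false, and derive a contradiction.

**(G1)** Honesty implies that $\bar x$ and $\bar a$ lie in $X$ and carry the colors given by $c$. These form an $R$-consistent tuple. But for a word $s$, the predicate $C_R$ holds only of conflicts.

**(G2)** The false head gives $c(x)=0$. So $(\bar a,X,s,w')$ is honest, and the $\mathit{Col}$-atom is false.

**(G3)** The true $\mathit{All}$-atom gives $u=s{\uparrow}i$ with $i<c(x)$. So $u'=s{\uparrow}(i+1)$, and the false head gives $i+1=c(x)$. Again $(\bar a,X,s,w')$ is honest.

**(G4)** Here $x\in X$ and $u=s{\uparrow}m(n(s))$. Since $m(n(s))\ge m(|X|)\ge c(x)$, the $\mathit{All}$-atom is false.

**(G5)** Since $Y=\emptyset$, we have $n(s)\ge|X|$. The $C_{\mathit{halt}}$-atom gives $|s|\ge m(n(s))$. As $w=\emptyset$, the $\mathit{Col}$-atom is false.

**(G6)** The element $t=s\#$ is a word, so $\mathit{Win}(\bar a,X,X,t)$ is false.

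**(G7)** Here $Y'=Y\cup\{x\}$. If $x$ occurs in the last round of $s$, then $\mathit{Win}(\bar a,X,Y,s)$ is false. Otherwise $t=sx$ is a word, and $\mathit{Win}(\bar a,X,Y,t)$ is false.

**(G8)** Here $\bar a\in\mathrm{dom}(D)^k\setminus q(D)$ and $s$ is the empty word. If $X$ is a subset of $\mathrm{dom}(D)$, then $\mathit{Win}(\bar a,X,X,s)$ is false.

The argument for (G8) needs $X$ to be a set of constants. We therefore also delete from the model all $\mathit{Col}$-, $\mathit{All}$- and $\mathit{Win}$-atoms whose argument $X$ is not a subset of $\mathrm{dom}(D)$. This violates no rule: (G1) has $\mathit{Walk}(X,X)$ in its body, and (G2)–(G7) copy $X$ from a body atom of one of these three predicates. ∎

Lemmas 5.2 and 5.3 prove Theorem 5.1.

## 6 The Product Theorem

We now turn to outputs with nulls. Below, $\iota$ denotes an increasing function on constants.

**Definition 6.1.** A mapping $F$ is *coherent* if it is computable, preserves homomorphisms, and satisfies the following:

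1. The nulls of $F(E)$ are pairs $(G,j)$ with $G\subseteq E$ and $j$ a number.
2. $E'\subseteq E$ implies $F(E')\subseteq F(E)$.
3. $F(\iota E)=\iota F(E)$ for every increasing $\iota$ on $\mathrm{dom}(E)$, where $\iota(G,j)=(\iota G,j)$.

**Theorem 6.2 (Product).** *From a program for a coherent mapping $F$, one can compute a terminating set of TGDs that realizes $F$. Moreover, for every result $J$ of an $\mathbf S$-database, $J[\mathbf O]$ satisfies each multi-head TGD over $\mathbf O$ that holds in all the instances $F(E)$.*

The output on $D$ will behave like the direct product of the instances $F(G)$, where $G$ ranges over the ways of identifying constants of $D$ and adding facts. An output null lists one value for each $G$. When constants coincide, the entries that assumed them distinct fall into the sink, and the entry that made the right assumption survives.

The proof has three steps. We generate candidate nulls, define their atoms by queries, and show that every element of the product is represented.

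### 6.1 Generating the Candidates

An *$n$-table* is a partial function on pairs $(G,L)$, where $G$ is an $\mathbf S$-database with $\mathrm{dom}(G)=[n]$ and $L$ is a permutation of $[n]$, written as a list. Its value at $(G,L)$ is a term of $F(G)$. The $n$-tables form a finite list $\tau_{n,0},\dots,\tau_{n,N(n)}$, computable from $n$.

Let $M$ be a machine that, on input $n$, computes $N(n)$, raises a counter to $(N(n)+1)(n+1)$, and halts. It also counts the steps of this computation in a separate counter.

The terminating set $\mathcal L$ has the following layers:

1. $R(\bar x)\to \mathit{Dom}(x_i)$ for all $R\in\mathbf S$ and all $i$, and $\mathit{Dom}(x),\mathit{Dom}(y)\to \mathit{Pair}(x,y)$.
2. $\mathsf{Set}[\mathit{Pair}]$, with predicates indexed by 1, and $\mathsf{Word}[M]$.
3. $\mathit{Walk}_1(\theta,\theta),\mathit{Scan}(s,s)\to \mathit{Entry}(\theta,s)$.
4. $\mathsf{Set}[\mathit{Entry}]$, with predicates indexed by 2.

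For an $\mathbf S$-database $E$, let $K(E)$ be the model of $\mathcal L$ made of $E$ and the standard models over $\mathrm{dom}(E)$. Its *entries* are the pairs $(\theta,s)$, where $\theta\subseteq\mathrm{dom}(E)^2$ and $s$ is a word or $\bot$. An entry is *live* if $\theta$ contains only pairs of the form $(a,a)$ and $s\ne\bot$.

We define a partial function $\pi_E$ on the elements of $K(E)$. For a constant $a$, let $\pi_E(a)=a$. Now let $e$ be a set of entries with exactly one live entry. Assume that its word has the form $(L\#)^vL$, where $L$ is a list of $n\geq 1$ distinct constants. Let $\iota$ be the increasing bijection from $[n]$ to these constants, and put

$$\pi_E(e)=\iota\Big(\tau_{n,v}\big(\iota^{-1}(E|L),\ \iota^{-1}L\big)\Big)$$

if the right-hand side is defined. In all other cases, $\pi_E$ is undefined.

For $R\in\mathbf O$, we say that $R(\bar t)$ is *true in $E$* if $\pi_E$ is defined on $\bar t$ and $R(\pi_E(\bar t))\in F(E)$.

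### 6.2 Defining the Output Atoms

Let

$$\mathbf S'=\mathbf S\cup\{\mathit{Nil}_1,\mathit{Add}_1,\mathit{Root},\mathit{Put},\mathit{Tick},\mathit{Nil}_2,\mathit{Add}_2\},$$

and let $I$ be any finite $\mathbf S'$-instance. Its *base terms* are those of $I[\mathbf S]$. The *generated terms* form the least set that contains the base terms, and contains the last argument of an atom over $\mathbf S'\setminus\mathbf S$ whenever it contains all the other arguments. In particular, the terms in $\mathit{Nil}_1$, $\mathit{Nil}_2$ and $\mathit{Root}$ are generated. Let $I^\circ$ be the restriction of $I$ to the generated terms.

For $R\in\mathbf O$, let $q_R(I)$ be the set of tuples $\bar t$ of generated terms such that

> $R(g(\bar t))$ is true in $E$, for every $\mathbf S$-database $E$ and every homomorphism $g:I^\circ\to K(E)$.

**Lemma 6.3.**

1. *Such a homomorphism $g$ is determined by its values on the base terms.*
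2. *It suffices to consider the pairs $(E,g)$ where $g$ maps the base terms onto $\mathrm{dom}(E)=[n]$, for some $n$.*
3. *The query $q_R$ is computable and preserves homomorphisms.*

*Proof.* In $K(E)$, each predicate of $\mathbf S'\setminus\mathbf S$ is a singleton or the graph of a function. This gives (1), by induction on the generation of terms.

For (2), let $Z$ be the image of the base terms and let $E'=E|Z$, so that $\mathrm{dom}(E')=Z$. By the same induction, $g$ maps $I^\circ$ into $K(E')$. On $K(E')$, the functions $\pi_{E'}$ and $\pi_E$ agree. Since $F(E')\subseteq F(E)$, truth in $E'$ implies truth in $E$. By Definition 6.1(3), truth is invariant under increasing renamings, so we may take $Z=[n]$.

For (3), only finitely many databases $E$ and functions on base terms remain. For each, we compute the only possible extension $g$ and check whether it is a homomorphism. If it is, we test whether $R(g(\bar t))$ is true in $E$.

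Finally, a homomorphism $h:I\to I'$ maps $I^\circ$ into $I'^\circ$. For any homomorphism $g:I'^\circ\to K(E)$, the composition $g\circ h$ is among those in the definition of $q_R(I)$. Hence $\bar t\in q_R(I)$ implies $h(\bar t)\in q_R(I')$. ∎

Apply the Query Theorem to each $q_R$, with input schema $\mathbf S'$, answer predicate $R$, and fresh auxiliary predicates. Let $\mathcal T$ be the union of $\mathcal L$ and these sets. By Lemma 3.3, $\mathcal T$ is terminating.

### 6.3 Representing the Product

Fix an $\mathbf S$-database $D$ and a result $J$ with respect to $\mathcal T$. If $D$ is empty, so is $J$, and there is nothing to prove. Otherwise let $I=J[\mathbf S']$. By Lemma 3.3, $I$ is the $\mathbf S'$-part of a result for $\mathcal L$, and each $R\in\mathbf O$ holds in $J$ exactly of $q_R(I)$.

A *world* is a pair $w=(G_w,\rho_w)$, where $G_w$ is an $\mathbf S$-database with $\mathrm{dom}(G_w)=[n]$ for some $n$, and $\rho_w:D\to G_w$ is a homomorphism onto $[n]$. By Fact 3.2 and Lemma 6.3(1), $\rho_w$ extends to a unique homomorphism $g_w:I^\circ\to K(G_w)$. Let $\pi_w=\pi_{G_w}\circ g_w$, a partial function on the generated terms. By Lemma 6.3(2), for $R\in\mathbf O$,

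$$R(\bar t)\in J\iff \text{for every world }w,\ \pi_w\text{ is defined on }\bar t\text{ and }R(\pi_w(\bar t))\in F(G_w).\tag{$\star$}$$

**Lemma 6.4.** *For each world $w$, let $u_w$ be a term of $F(G_w)$. There is a generated term $e$ with $\pi_w(e)=u_w$ for all $w$.*

*Proof.* Let $\theta$ be an equivalence relation on $\mathrm{dom}(D)$ with $n$ classes, and fix a list $L_\theta$ with one representative per class. A world $w$ where $\rho_w$ has kernel $\theta$ is determined by the pair $(G_w,\rho_w(L_\theta))$. So some $n$-table, say $\tau_{n,v_\theta}$, sends this pair to $u_w$ for all such worlds.

By Lemma 4.2, some term $r_\theta$ spells an enumeration of the pairs in $\theta$. By Lemma 4.4, some term $s_\theta$ spells $(L_\theta\#)^{v_\theta}L_\theta$. Indeed, just before each separator the last round has length $n$, and the word has length at most $(N(n)+1)(n+1)\le\mathrm{sp}(n)$. Each pair $(r_\theta,s_\theta)$ is in $\mathit{Entry}$. So some term $e$ spells an enumeration of these pairs, over all $\theta$. All these terms are generated.

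Now let $w$ be a world, and let $\eta$ be the kernel of $\rho_w$. The set $g_w(e)$ consists of the entries $(\rho_w(\theta),g_w(s_\theta))$. The first component contains only pairs $(a,a)$ iff $\theta\subseteq\eta$. The second differs from $\bot$ iff $\rho_w$ is injective on $L_\theta$. Both hold iff $\theta=\eta$.

So there is exactly one live entry. Its word is $(L\#)^{v_\eta}L$, where $L=\rho_w(L_\eta)$ is a permutation of $\mathrm{dom}(G_w)=[n]$. Hence $\pi_w(e)=\tau_{n,v_\eta}(G_w,L)=u_w$. ∎

**Finalizing the Proof.** There are three things to show.

*$J[\mathbf O]$ maps to $F(D)$.* Let $\iota:[n]\to\mathrm{dom}(D)$ be the increasing bijection, and consider the world $w=(\iota^{-1}D,\iota^{-1})$. By $(\star)$ and Definition 6.1(3), $\iota\circ\pi_w$ is a homomorphism $J[\mathbf O]\to F(D)$. It fixes the constants.

*$F(D)$ maps to $J[\mathbf O]$.* For each world, choose a homomorphism $h_w:F(D)\to F(G_w)$ that agrees with $\rho_w$ on constants. Send each constant to itself. Send each null $u$ to a term $e$ with $\pi_w(e)=h_w(u)$ for all $w$, which Lemma 6.4 provides. By $(\star)$, this is a homomorphism.

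*Dependencies are preserved.* Let a multi-head TGD hold in all $F(E)$, and consider a match of its body in $J[\mathbf O]$. By $(\star)$, each $\pi_w$ turns it into a match in $F(G_w)$, where the existential variables have witnesses. For each existential variable, Lemma 6.4 gives one term that evaluates to its witness in every world. By $(\star)$, these terms satisfy the head in $J$.

This proves Theorem 6.2.

### 6.4 Deriving the Main Results

For a database $G$ with $n$ constants, let $\iota_G:[n]\to\mathrm{dom}(G)$ be the increasing bijection.

**Proof of Theorem 3.5.** It remains to prove the "if" direction. We may assume that $\Phi$ itself is computable, since equivalence keeps preservation of homomorphisms.

Obtain $\Phi^\circ(G)$ from $\Phi(\iota_G^{-1}G)$ by applying $\iota_G$ to the constants and renaming the $j$-th null to $(G,j)$. Preservation, applied to $\iota_G$ and its inverse, gives $\Phi^\circ(G)\equiv\Phi(G)$. Let

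$$F(E)=\bigcup_{G\subseteq E}\Phi^\circ(G).$$

This instance contains $\Phi^\circ(E)$. Its parts share no nulls, and each maps to $\Phi(E)$ fixing the constants. So $F(E)\equiv\Phi(E)$, and $F$ preserves homomorphisms. The other conditions of Definition 6.1 hold by construction. The Product Theorem gives a terminating set that realizes $F$, and hence $\Phi$. ∎

**Proof of Theorem 3.6.** We use the core chase [4]. Given a database and a set of multi-head TGDs, it halts with a finite universal model whenever one exists, and runs forever otherwise.

Assume (1). We define $F(E)$ by induction on the number of facts in $E$, starting from $F(\emptyset)=\emptyset$. Let

$$B(E)=\hat E\ \cup\bigcup_{G\subsetneq E}F(G).$$

If $\mathrm{dom}(E)=[n]$, regard all terms of $B(E)$ as constants. Let $F(E)$ be the universal model of $B(E)$ and $\Sigma$ returned by a fixed implementation of the core chase, with its new terms named $(E,1),(E,2),\dots$. For any other $E$, let $F(E)=\iota_EF(\iota_E^{-1}E)$.

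Then $F$ is computable and satisfies conditions (1) and (3) of Definition 6.1. By condition (3), every $F(E)$ is a universal model of $B(E)$, with the terms of $B(E)$ regarded as constants. In particular it contains $B(E)$, which gives condition (2).

Next, every homomorphism $h$ from $\hat E$ to an instance satisfying $\Sigma$ extends to $F(E)$. To see this, go through the sets $G\subseteq E$ in order of size. When we reach $G$, the function $h$ is already a homomorphism on $B(G)$, and no null $(G,j)$ has a value yet. Fact 3.2 extends it to $F(G)$.

It follows that $F(E)$ is a universal model of $\hat E$ and $\Sigma$, and that $F$ preserves homomorphisms. So $F$ is coherent. Let $\Sigma^*$ be the set given by the Product Theorem, which is terminating. For every result $J$ of $D$, the instance $J[\mathbf O]$ satisfies $\Sigma$, and $J[\mathbf O]\equiv F(D)$. Hence it contains $\hat D$ and is a finite universal model.

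The machines in $\Sigma^*$ are written down from $\Sigma$ without being run. So $\Sigma^*$ is computable from $\Sigma$ whether or not (1) holds.

Suppose finally that (1) fails. Then the computation of $F(G)$ diverges for some $G$ with $\mathrm{dom}(G)=[n]$, since otherwise the argument above would give finite universal models for all databases. The machine of Section 6.1 diverges on $n$, and its step counter makes $\mathrm{sp}(n)$ infinite.

Let $L$ list $[n]$. By Lemma 4.4, a result of $G$ with respect to $\mathcal L$ would contain a term spelling $(L\#)^jL$ for every $j$. By Fact 3.2, these terms would map to pairwise distinct words of $K(G)$, which is impossible for a finite instance. So $G$ has an infinite derivation with respect to $\mathcal L\subseteq\Sigma^*$, and (2) fails. ∎

## 7 Future Work

Three questions remain. (1) Can the copy of the schema in Theorem 3.6 be avoided, so that $\Sigma^*$ is a normalisation in the sense of [3]? Our layering argument does not cover this, because output atoms would be read again as input. (2) For which sets $\Sigma$ is there a terminating single-head rewriting whose results are polynomial in the size of the smallest universal model? (3) What is the corresponding characterization in the presence of equality-generating dependencies, where the chase may fail?

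## A Proofs from Section 4

### A.1 Proof of Lemma 4.2

Rule (S1) gives $\mathit{Walk}(s,s_m)$. From $\mathit{Walk}(s,s_i)$ with $i\ge1$, rule (S2) gives $\mathit{Add}(s,\bar x_i,s)$, and (S3) then gives $\mathit{Walk}(s,s_{i-1})$. We reach $\mathit{Walk}(s,s_0)$, and (S4) applies to every item. ∎

### A.2 Proof of Lemma 4.4

By (W0) there is a sink. Rule (W1) gives $\mathit{Scan}(s,s)$ and $\mathit{Begin}(s{\uparrow}n)$. Alternating (W3) and (W4) gives $\mathit{Scan}(s,s{\uparrow}i)$ for all $i\le n$. Now (W5) yields (1).

Follow the run of $M$ on $n$ for as long as its counters stay at most $|\omega|$. We show by induction that $J$ contains the atom for the current configuration, and contains $\mathit{Near}(s,s{\uparrow}i)$ for every $i$ up to the largest counter value seen so far.

The base case follows from (W6) and (W7). For the step, (W2) supplies the $\mathit{Par}$-atoms along the path. An increment raises the largest value by at most one, and (W7) supplies the new $\mathit{Near}$-atom. A decrement finds its $\mathit{Near}$-atom by the induction hypothesis. A zero test applies because $s{\uparrow}0=s$. This gives (3).

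If $\mathrm{sp}(n)\ge|\omega|$, some counter takes the value $|\omega|$ before any counter exceeds it. Then $\mathit{Near}(s,s{\uparrow}|\omega|)$ holds. The term $s{\uparrow}|\omega|$ is in $\mathit{Root}$, so (W8) gives (2). ∎

### A.3 The Standard Models Satisfy the TGDs

For sets, (S0), (S1) and (S4) are immediate. In (S2) and (S3) we have $v\cup\{\bar x\}=u\subseteq s$, so $\bar x\in s$ and $v\subseteq s$.

For words, (W0)–(W2) and (W7) hold by definition. Rules (W5) and (W8) hold because $\mathit{Put}$ and $\mathit{Tick}$ are total. In the remaining rules the head is true when $s=\bot$, so let $s$ be a word.

In (W3) and (W4), we have $u=s{\uparrow}i$ with $i\le n(s)$, and $u$ ends in the letter $x$. So $i<n(s)$, $v=s{\uparrow}(i+1)$, and $x$ occurs in the last round of $s$. Hence $\mathit{Put}(s,x,\bot)$ and $\mathit{Scan}(s,v)$ hold.

In (W6), the only choice is $u=s{\uparrow}n(s)$, which gives the initial configuration. Finally, a non-empty word has exactly one $\mathit{Par}$-successor, obtained by deleting its last letter, and the empty word has none. Also, $\mathit{Near}(s,p)$ holds only for prefixes $p$ of $s$. So whenever the body of an instruction rule holds, its head describes the next configuration of the run, with all counters at most $|s|$. ∎
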